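# Uncertainty Quantification over Unimodal Wasserstein Balls: A Sharp Approximation Threshold for the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case probability that a random vector leaves a polyhedron. Its distribution is α-unimodal (α ≥ 1) around a known, strictly safe mode and lies in a type-1 Wasserstein ball around an empirical distribution. The dimension is part of the input. Without unimodality, this probability is the value of a tractable convex program. With unimodality and maximum-norm transport costs, we show that it is strongly NP-hard to tell whether the probability is close to zero or close to one, even for a single safety condition. We then determine how much is gained by enlarging a nonempty ball by a factor $c\in(1,3]$. Up to an arbitrarily small additive error, a linear program of polynomial size gives a safe bound within a factor $2/(c-1)$ of the worst case over the enlarged ball. This holds for every $p$-norm. For the maximum norm and every $c<3$, the factor is optimal unless P = NP. For finite $p$ we give a polynomial-time approximation scheme in the radius and show that no fully polynomial one exists unless P = NP.

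## 1 Introduction

Suppose that a system with uncertain parameters $\tilde z\in\mathbb R^P$ operates safely when $S\tilde z\le t$. An analyst who must certify the system often has two kinds of information. Historical samples suggest that the distribution of $\tilde z$ is close to the empirical distribution $\hat{\mathbb P}$. Domain knowledge suggests that it is unimodal. Using both leads to the *uncertainty quantification problem*

$$V(r)=\sup_{\mathbb P\in\mathcal P(r)}\ \mathbb P[S\tilde z\not\le t],\tag{1}$$

where $\mathcal P(r)$ contains the unimodal distributions within Wasserstein distance $r$ of $\hat{\mathbb P}$.

Hanasusanto, Roitch, Kuhn and Wiesemann [10] study such problems by intersecting *nested moment ambiguity sets*, which include Wasserstein balls, with *structural ambiguity sets*. Under regularity conditions, their Theorems 3 and 4 give exact conic reformulations for nested sets with and without symmetry. Their Examples 7 and 9 apply these results to Wasserstein balls, the former recovering a result of [17]. Their Theorem 5 on unimodality, however, allows no confidence set other than the support, and so it does not cover (1).

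This paper shows that the restriction cannot be lifted, and it quantifies what can be achieved instead. Under the assumptions of Section 2, we

- prove that for maximum-norm transport costs, no nontrivial additive approximation of (1) can be computed in polynomial time unless P = NP;
- determine, for this norm, the optimal trade-off between conservatism in the radius and in the probability, which ends at a radius factor of exactly 3;
- show that for every finite $p$-norm the radius factor drops to $1+\delta$, but not in time polynomial in $1/\delta$ unless P = NP.

Unimodality has been combined with moment information in [13, 18, 21], and orthounimodality is treated in [12]. Wasserstein constraints have been combined with unimodality for distributions on the real line [14, 22], and shape-constrained Wasserstein projections are studied, mainly in one dimension, in [16]. We know of no earlier complexity result or polynomial-time guarantee for (1) in variable dimension.

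The closest work in technique concerns Wasserstein barycenters. Altschuler and Boix-Adserà [1] prove hardness at inverse-polynomial accuracy, and Borgwardt [5] obtains a 2-approximation by restricting the support to the data. We show that unimodality can force a barycenter-like structure on a single data set, and our linear program adapts the idea of a restricted support. The threshold 3 has a different source, namely the safety condition. In our maximum-norm instances, an almost closest unimodal distribution is known in advance.

Section 2 defines the model. Sections 3 and 4 present the lower bounds and the algorithms, and Section 5 collects the results. The proofs are in the appendix.

**Notation.** Random objects carry a tilde. We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\operatorname{av}(v)$ for the average of the components of $v$. The norm $\|\cdot\|$ is the $p$-norm for a fixed $p\in[1,\infty]$, which is rational if finite.

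## 2 Ambiguity Sets

### 2.1 Unimodal Wasserstein Balls

Let $\tilde U$ be uniform on $(0,1]$ and set $\tilde R=\tilde U^{1/\alpha}$. A distribution is *α-unimodal* around the origin if and only if it is the law of $\tilde R\tilde w$ for some random vector $\tilde w$ independent of $\tilde U$ [7, Theorem 3.5]. The choice $\alpha=P$ gives ordinary (star) unimodality. We assume that $\alpha\ge1$ is rational, with numerator and denominator encoded in unary, and we put

$$\mu=\mathbb E\tilde R=\alpha/(\alpha+1)\in[1/2,1).$$

Let $\hat{\mathbb P}$ be the empirical distribution of $\hat z_1,\dots,\hat z_N$, where repetitions are allowed. As in [10, Example 5], the distance $W(\mathbb P,\hat{\mathbb P})$ is the minimum of $\mathbb E\|\tilde z-\hat z_{\tilde\imath}\|$ over all couplings of $\tilde z\sim\mathbb P$ with a uniform index $\tilde\imath\in[N]$. For $r>0$ we define

$$\mathcal P(r)=\{\mathbb P:\ \mathbb P\text{ is α-unimodal around }0,\ \ W(\mathbb P,\hat{\mathbb P})\le r\},$$

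and we set $V(r)=0$ if this set is empty. We always realize an optimal coupling on the same probability space as $(\tilde U,\tilde w)$. The index $\tilde\imath$ may depend on both variables.

All data are rational, the rows $s_1^\top,\dots,s_J^\top$ of $S$ are nonzero, and the mode is strictly safe, that is, $t>0$.

Mixtures preserve α-unimodality, and $W(\cdot,\hat{\mathbb P})$ is convex. Hence, if $\mathcal P(r_1)\ne\emptyset$ and $r_2\ge r_1$, then

$$V\big((1-\lambda)r_1+\lambda r_2\big)\ge\lambda V(r_2)\qquad\forall\lambda\in[0,1].\tag{2}$$

### 2.2 Safe Estimates

A bound used for certification must never understate the risk. We measure its conservatism against a larger ball.

**Definition 1** A number $\hat V\in[0,1]$ is a *$(c,\theta,\delta)$-estimate* if

$$V(r)\le\hat V\qquad\text{and}\qquad\theta\hat V\le V(cr)+\delta.$$

Thus a $(1,1,0)$-estimate is exact. A $(c,1,\delta)$-estimate is, up to $\delta$, no more pessimistic than an analyst who uses $c$ times the radius.

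## 3 Uncertainty Quantification

Our main result concerns the maximum norm. Without unimodality, (1) is then a linear program [10, Example 7].

**Theorem 1 (Maximum Norm)** *Let $p=\infty$, let $\alpha\ge1$ be fixed or equal to $P$, and fix $\epsilon\in(0,1/2)$. It is strongly NP-hard to distinguish between the cases*

- *(yes) $V(r)\ge1-\epsilon$;*
- *(no) $V(cr)\le(c-1)/2+\epsilon$ for all $c\in[1,3]$.*

*This holds even if $J=1$ and a member of $\mathcal P(r)$ is supplied with the input.*

At $c=1$, the theorem says that an almost surely safe system cannot be told from one that may fail almost surely. For larger $c$ it gives the following lower bound.

**Corollary 1** *In the setting of Theorem 1, fix $c\in[1,3)$, $\theta\in((c-1)/2,1]$ and $0\le\delta<\theta-(c-1)/2$. Computing a $(c,\theta,\delta)$-estimate is strongly NP-hard.*

Recall that a nested moment ambiguity set prescribes linear expectation constraints and probabilities of confidence sets for $\tilde z$ and some auxiliary variables. Conditions (B) and (N) of [10] hold, in particular, if the support set is the whole space and the other confidence sets are bounded and pairwise disjoint.

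**Corollary 2 (Nested Moment Ambiguity Sets)** *Let $\alpha$ and $\epsilon$ be as in Theorem 1. Over the members of a nested moment ambiguity set under which $\tilde z$ is α-unimodal, it is strongly NP-hard to decide whether the worst-case violation probability is at most $\epsilon$ or at least $1-\epsilon$. This holds even if such members exist, $J=1$, there is one expectation constraint, the support set is the whole space, and the other confidence sets are disjoint polytopes.*

Unless P = NP, the tractability result for symmetry in [10, Theorem 4] therefore has no counterpart for unimodality. A weaker form of intractability persists for the other norms, even if the ball is far from empty.

**Theorem 2 (Finite $p$)** *Let $p<\infty$, and let $\alpha\ge1$ be fixed or equal to $P$. Unless P = NP, no algorithm computes $(1+\delta,1,\delta)$-estimates in time polynomial in the input size and $1/\delta$. This holds even if $J=1$ and the point mass at the origin belongs to $\mathcal P(r/2)$.*

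## 4 Approximation Algorithm

We now match these lower bounds by discretizing $\tilde R$ and restricting $\tilde w$ to polynomially many candidates.

For an integer $L$, let $\rho_m=\lceil L(m/L)^{1/\alpha}\rceil/L\in(0,1]$ for $m\in[L]$. With $\tilde m=\lceil L\tilde U\rceil$, we have

$$\rho_{\tilde m}\ge\tilde R,\qquad\mathbb E[\rho_{\tilde m}-\tilde R]\le2/L,\qquad\rho_m^\alpha\le(m+\alpha)/L.\tag{3}$$

The second bound holds because the upper and lower Riemann sums of $u^{1/\alpha}$ differ by $1/L$. The third holds because $x^\alpha$ is α-Lipschitz on $[0,1]$.

We use $JL+1$ *regions* $H$, each with a *reward* $g_H$. The region $\mathbb R^P$ has reward 0. For $j\in[J]$ and $\ell\in[L]$, the halfspace $\{w:\rho_\ell\,s_j^\top w\ge t_j\}$ has reward $(1-(\ell+\alpha)/L)_+$.

Let $\mathcal Y=\{\hat z_i/\rho_m:i\in[N],\,m\in[L]\}$. A finite set $\mathcal C_H\subset H$ is a *$(\kappa,\zeta)$-cover* of $H$ if, for every random vector $\tilde y$ with values in $\mathcal Y$, the function $f(v)=\mathbb E\|v-\tilde y\|$ satisfies

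$$\min_{\mathcal C_H}f\le\kappa\min_Hf+\zeta.$$

Given a cover of each region, we solve the following linear program, in which $(H,w)$ ranges over all pairs with $w\in\mathcal C_H$.

$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{H,w}g_H\,\lambda_{Hw}\\
\text{subject to}\quad&\lambda\ge0,\quad\pi\ge0\\
&\textstyle\sum_i\pi_{Hwmi}=\lambda_{Hw}/L&&\forall (H,w),\ \forall m\in[L]\\
&\textstyle\sum_{H,w,m}\pi_{Hwmi}=1/N&&\forall i\in[N]\\
&\textstyle\sum_{H,w,m,i}\|\rho_mw-\hat z_i\|\,\pi_{Hwmi}\le r'
\end{aligned}\tag{4}$$

Here $\lambda$ is the distribution of the candidate, $\pi$ is a transport plan, and $r'$ is slightly larger than $\kappa r$. Projecting the points of $\mathcal Y$ onto $H$ gives $\kappa=3$. For finite $p$, candidates built from boundedly many points of $\mathcal Y$ bring $\kappa$ close to 1.

**Theorem 3 (Approximation)** *Let $\delta\in(0,1)$ be rational.*

*(i) For every $p\in[1,\infty]$, a $(3+\delta,1,\delta)$-estimate can be computed in time polynomial in the input size and $1/\delta$. If $\mathcal P(r)\neq\emptyset$, the same number is a $(c,(c-1)/2,2\delta)$-estimate for all $c\in[1,3]$.*

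*(ii) For $p<\infty$ and fixed $\delta$, a $(1+\delta,1,\delta)$-estimate $\hat V$ can be computed in polynomial time. If $\mathcal P(r/2)\ne\emptyset$, then $V(r)\le\hat V\le V(r)+3\delta$.*

Both algorithms are deterministic. By Corollary 1, for $p=\infty$ a single linear program attains the best possible $\theta$ for all $c<3$ simultaneously. Part (ii) is mainly of theoretical interest, since the exponent of its running time grows with $1/\delta$.

## 5 Summary

Table 1 collects the results. The lower bounds are worst-case statements about data sets of growing dimension. They make no claim about fixed dimension or randomly drawn samples.

**Table 1** Complexity of problem (1). Crosses assume P ≠ NP. Checks allow an arbitrarily small additive error, and the last row assumes $\mathcal P(r)\ne\emptyset$.

| Estimate | $1\le p<\infty$ | $p=\infty$ |
|---|---|---|
| $c=1+\delta$, $\theta=1$, time polynomial in $1/\delta$ | ✘ Theorem 2 | ✘ Corollary 1 |
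| Fixed $c\in(1,3)$ and $\theta\in((c-1)/2,1]$ | ✔ Theorem 3(ii) | ✘ Corollary 1 |
| $c\in(1,3]$ and $\theta=(c-1)/2$ | ✔ Theorem 3(i) | ✔ Theorem 3(i) |

## Appendix: Proofs

Both reductions start from the following problem, which is NP-hard for some constant $\gamma>0$ [8].

> **GAP 3-COLORING.**
>
> **Instance.** A 5-regular graph that is either 3-colorable (*yes*), or such that every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic (*no*).
>
> **Question.** Which case holds?

The proof of Theorem 1 needs two auxiliary results. The first constructs a data set that forces each ray of a nearby unimodal distribution to serve $k$ prescribed groups of points with almost equal weights. A heavily weighted first coordinate reveals the value of $\tilde R$, and this value determines the group.

**Lemma 1** *Let $x_{ea}\in\{-1,0,1\}^d$ for $e\in[k]$ and $a\in[A]$, let $1/\eta\in\mathbb N$, and put*

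$$F(v)=\frac1k\sum_e\min_a\|v-x_{ea}\|.$$

*In time polynomial in $k,A,d,1/\eta$ and the encoding length of $\alpha$, one can construct an integer $M\ge2$ and samples in $\mathbb R^{1+d}$ of norm at most $M+d$, all with polynomially bounded numerators and denominators, such that the following hold.*

*(a) Let $(\tilde v,\tilde a_1,\dots,\tilde a_k)$ be independent of $\tilde U$, with each $\tilde a_e$ uniform on $[A]$, and let $\frac1k\sum_e\mathbb E\|\tilde v-x_{e\tilde a_e}\|\le B$. Then the law of $\tilde R\,(M,\tilde v)$ is within distance $\mu B+\eta$ of $\hat{\mathbb P}$.*

*(b) Let $\mathbb P$ be the law of $\tilde R\,(M\tilde\omega,\tilde v)$, where $(\tilde\omega,\tilde v)$ is independent of $\tilde U$. If $W(\mathbb P,\hat{\mathbb P})\le6d$, then*

$$\mathbb E|\tilde\omega-1|\le\eta^2\qquad\text{and}\qquad W(\mathbb P,\hat{\mathbb P})\ge\mu\,\mathbb EF(\tilde v)-\eta.$$

*Proof.* Set

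$$n=5d/\eta,\quad G=nk,\quad\tau=\frac1{168\lceil\alpha\rceil n^2G},\quad M=7d/\tau^2,\quad L=2nG(M+d).$$

Divide $(0,1]$ into $G$ left-open cells of equal length, and label them cyclically with $1,\dots,k$. Let $e(u)$ be the label of the cell containing $u$. Since $G$ divides $L$, this label is constant on each interval $((m-1)/L,m/L]$. With $\rho_m$ as in Section 4, the samples are

$$\hat z_{ma}=\rho_m\,\big(M,\ x_{e(m/L),a}\big),\qquad m\in[L],\ a\in[A].$$

The weights $\beta_e=\mathbb E[\tilde R\,\mathbb I_{[e(\tilde U)=e]}]$ sum to $\mu$. Each interval $((b-1)/n,b/n]$ contains one cell of every label, so

$$\beta_e\ge\frac1{nk}\sum_{b=1}^n\Big(\frac{b-1}n\Big)^{1/\alpha}\ge\frac{\mu-1/n}k.$$

The excesses over the last bound sum to $1/n$. Hence any numbers $c_1,\dots,c_k$ with pairwise differences at most $2d$ satisfy

$$\Big|\sum_e\beta_ec_e-\frac\mu k\sum_ec_e\Big|\le\frac{2d}n.\tag{5}$$

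Since $\|x_{ea}\|\le d$, this applies to distances from a common point to the $x_{ea}$, and to their expectations.

For (a), couple $\tilde R(M,\tilde v)$ with the sample indexed by $(\lceil L\tilde U\rceil,\tilde a_{e(\tilde U)})$. This index is uniform. By (3) and (5), the cost is at most

$$\sum_e\beta_e\,\mathbb E\|\tilde v-x_{e\tilde a_e}\|+\frac{2(M+d)}L\le\mu B+\frac{2d+1}n\le\mu B+\eta.$$

For (b), let $(\tilde m',\tilde a')$ be the sample index in an optimal coupling. Draw $\tilde U'$ uniformly from $((\tilde m'-1)/L,\tilde m'/L]$. Then $\tilde U'$ is uniform on $(0,1]$, and $\tilde R'=(\tilde U')^{1/\alpha}$ has the law of $\tilde R$. The first coordinate and (3) give

$$\mathbb E|\tilde R\tilde\omega-\tilde R'|\le6d/M+2/L\le\tau^2.\tag{6}$$

Consequently $|\mathbb E\tilde\omega-1|\le2\tau^2$ and $\mathbb E(\tilde R\tilde\omega-1)_+\le\tau^2$.

The event $\tilde R\ge1-\tau/4$ is independent of $\tilde\omega$ and has probability at least $\tau/4$. If it occurs and $\tilde\omega\ge1+\tau$, then $\tilde R\tilde\omega-1\ge(\tilde\omega-1)/2$. Thus $\mathbb E(\tilde\omega-1)_+\le\tau+8\tau$, and

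$$\mathbb E|\tilde\omega-1|=2\,\mathbb E(\tilde\omega-1)_+-\mathbb E(\tilde\omega-1)\le20\tau\le\eta^2.$$

Together with (6), this yields $\mathbb E|\tilde R-\tilde R'|\le21\tau$. It follows that $\mathbb E|\tilde R-\rho_{\tilde m'}|\le22\tau\le1/n$ and $\mathbb E|\tilde U-\tilde U'|\le21\alpha\tau$.

Put $\sigma=1/(4nG)$. If $e(\tilde U)\ne e(\tilde U')$, then $\tilde U$ is within $\sigma$ of a cell boundary or $|\tilde U-\tilde U'|\ge\sigma$. This has probability at most $2G\sigma+21\alpha\tau/\sigma\le1/n$. With $f_e(v)=\min_a\|v-x_{ea}\|$, the last $d$ coordinates now give

$$W(\mathbb P,\hat{\mathbb P})\ \ge\ \mathbb E\big[\tilde Rf_{e(\tilde U')}(\tilde v)\big]-\frac dn\ \ge\ \mathbb E\big[\tilde Rf_{e(\tilde U)}(\tilde v)\big]-\frac{3d}n\ \ge\ \mu\,\mathbb EF(\tilde v)-\frac{5d}n.$$

The final step uses (5) and the independence of $\tilde U$ and $\tilde v$. ∎

The second auxiliary result combines three known devices: uniformly distributed answers from random color permutations [8], list decoding of two-prover games [15], and amplification by products [4]. The *density* of a subset is the fraction of the ground set that it occupies.

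**Lemma 2** *Fix $\eta<1/2$ with $1/\eta\in\mathbb N$. From an instance of GAP 3-COLORING one can construct in polynomial time sets $X_{ea}\subseteq[d]$, for $e\in[k]$ and $a\in[A]$, each of density at most $\eta$, with the following properties.*

- *(yes) There are random indices $\tilde a_1,\dots,\tilde a_k$, each uniform on $[A]$, such that $\bigcup_eX_{e\tilde a_e}$ always has density at most $\eta$.*
- *(no) For every $E\subseteq[k]$ with $|E|\ge\eta k$ and all indices $a_e$, the set $\bigcup_{e\in E}X_{ea_e}$ has density at least $1-\eta$.*

*Proof.* Consider the following game. One player receives a uniform edge and returns one of its six proper colorings. The other receives a uniform endpoint of that edge and returns a color. They win if they agree on this endpoint. In the no case, they win with probability at most $1-\gamma/2$.

By Raz's theorem [19], the probability of winning $\ell$ parallel copies then decays exponentially in $\ell$, at a rate depending only on $\gamma$ and the numbers of answers. Fix a constant $\ell$ for which this probability is at most $\eta^4/2$ and $\eta3^\ell\ge1$. Put $h=\lfloor\eta3^\ell\rfloor\ge\eta3^\ell/2$.

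Let $e$ range over the $\ell$-tuples of edges, and $a$ over the $A=6^\ell$ answers to $e$. Let $\Omega$ consist of all pairs of an $\ell$-tuple of vertices and an $\ell$-tuple of colors. Define

$$\Omega_{ea}=\{(u,a(u)):u\in e_1\times\dots\times e_\ell\}\subseteq\Omega,$$

where $a(u)$ lists the colors that $a$ assigns to $u$. Identify $[d]$ with $\Omega^h$, and let $X_{ea}$ contain the $h$-tuples with at least one entry in $\Omega_{ea}$. If a union of sets $\Omega_{ea}$ has density $\sigma$, then the corresponding union of sets $X_{ea}$ has density $1-(1-\sigma)^h$. This is at most $\eta$ whenever $\sigma\le3^{-\ell}$, and in particular for a single set.

In the yes case, apply $\ell$ independent uniform color permutations to a proper coloring, and let $\tilde a_e$ be the induced answer. Each $\tilde a_e$ is uniform. The union of the $\Omega_{e\tilde a_e}$ contains one color tuple for each $u$, so $\sigma=3^{-\ell}$.

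In the no case, let $\sigma$ be the density of $\bigcup_{e\in E}\Omega_{ea_e}$, and let $\mathcal L_u$ be the list of color tuples paired with $u$ in this union. By regularity, the second player's question $\tilde u$ is uniform, so $\mathbb E|\mathcal L_{\tilde u}|=3^\ell\sigma$. Let the first player answer $a_e$ for $e\in E$, and let the second draw uniformly from $\mathcal L_u$ when this list is nonempty. Given $\tilde e\in E$ and $\tilde u$, they win with probability $1/|\mathcal L_{\tilde u}|$. By the Cauchy–Schwarz inequality, their overall winning probability is at least $\eta^2/(3^\ell\sigma)$. Since it is at most $\eta^4/2$, we obtain $h\sigma\ge1/\eta$, and hence $(1-\sigma)^h\le\exp(-1/\eta)\le\eta$. ∎

*Proof of Theorem 1.* Fix $\eta\le\epsilon/11$ with $1/\eta\in\mathbb N$ and apply Lemma 2. Let $x_{ea}$ equal $-1$ on $X_{ea}$ and $+1$ elsewhere, and apply Lemma 1. Here $P=d+1$, and $d$ does not depend on $\alpha$, so $\alpha=P$ is admissible. Set $r=\mu+\eta$, and impose on $z=(z_0,z')$ the single safety condition

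$$\operatorname{av}(z')-(2-4\eta)\,z_0/M\le2\eta^2.\tag{7}$$

All numerators and denominators are polynomially bounded. By Lemma 1(a) with $\tilde v=0$, the law of $\tilde R(M,0)$ belongs to $\mathcal P(r)$.

In the yes case, let $\tilde v$ equal 0 on $\bigcup_eX_{e\tilde a_e}$ and 2 elsewhere. Then $\|\tilde v-x_{e\tilde a_e}\|=1$ for all $e$, so the law of $\tilde R(M,\tilde v)$ belongs to $\mathcal P(r)$. Since $\operatorname{av}(\tilde v)\ge2-2\eta$, condition (7) fails whenever $\tilde R>\eta$. Hence $V(r)\ge1-\eta$.

In the no case, we claim that

$$F(v)\ge1-\eta\ \text{ for all }v,\qquad F(v)\ge3-11\eta\ \text{ if }\operatorname{av}(v)>2-6\eta.\tag{8}$$

If $\|v-x_{ea}\|<1$, then $X_{ea}=\{l:v_l<0\}$. All such sets coincide, so their union has density at most $\eta$. By Lemma 2, fewer than $\eta k$ groups contain such a point, which proves the first bound.

Next, suppose that at least $\eta k$ groups contain a point within distance $3-8\eta$ of $v$. Then $v_l\le2-8\eta$ on a set of density at least $1-\eta$, and $v_l\le4-8\eta$ everywhere. Thus $\operatorname{av}(v)\le2-6\eta$. If the average is larger, we therefore have $F(v)\ge(1-\eta)(3-8\eta)\ge3-11\eta$. This proves (8).

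Now let $c\in[1,3]$, and suppose that the law of $\tilde R(M\tilde\omega,\tilde v)$ belongs to $\mathcal P(cr)$ and violates (7) with probability $\pi$. Lemma 1(b) applies because $cr\le6$. In particular, $\tilde\omega<1-\eta$ has probability at most $\eta$. Outside this event, a violation requires

$$\operatorname{av}(\tilde v)>(2-4\eta)(1-\eta)\ge2-6\eta.$$

By (8), $\mathbb EF(\tilde v)\ge1+2(\pi-\eta)-11\eta$. Lemma 1(b) then gives

$$c(\mu+\eta)\ge\mu(1+2\pi-13\eta)-\eta.$$

Since $\mu\ge1/2$ and $c\le3$, we conclude that $\pi\le(c-1)/2+11\eta$. ∎

*Proof of Corollary 1.* An estimate is at least $1-\epsilon$ in the yes case and at most $((c-1)/2+\epsilon+\delta)/\theta$ in the no case. These ranges are disjoint for small $\epsilon$. ∎

*Proof of Corollary 2.* We lift the instance of Theorem 1 along the lines of [10, Example 5]. Require $\mathbb E\tilde u_0=r$, and assign probability $1/N$ to each of the disjoint polytopes

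$$\{(z,u_0,u_1):\ \|z-\hat z_i\|_\infty\le u_0\le2M+2,\ \ u_1=i\},\qquad i\in[N].$$

Every α-unimodal marginal of $\tilde z$ allowed by these constraints lies in $\mathcal P(r)$. Conversely, the two members of $\mathcal P(r)$ constructed above are allowed. Their transport distances never exceed $2M$, so we may take $\tilde u_0$ to be the transport distance plus the unused budget, which is at most 2. Both cases of Theorem 1 thus carry over with $c=1$. ∎

*Proof of Theorem 2.* Let $r_0$ be the infimum of $W(\mathbb P,\hat{\mathbb P})$ over all α-unimodal $\mathbb P$. We first show that $r_0$ is hard to compute to inverse-polynomial accuracy, using a graph embedding in the spirit of [1]. We then recover $r_0$ from $V$.

*Step 1.* Take an instance of GAP 3-COLORING with $n$ vertices and $k=5n/2$ edges, where $n$ is large. Use one coordinate for each of the $d=3n$ vertex–color pairs. For an edge $e$ and a proper coloring $a$ of it, let $x_{ea}$ be the indicator vector of the two pairs used by $a$.

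Given a choice $(a_e)$, let $\nu_l\le5$ count the edges that use pair $l$. Call a vertex *inconsistent* if its edges do not all give it the same color. Coloring each vertex as one of its edges does, we see that every monochromatic edge meets an inconsistent vertex. In the no case there are thus at least $\gamma n/2$ inconsistent vertices. In the yes case, a randomly permuted proper coloring makes each $\tilde a_e$ uniform. Let $\tilde\chi$ be its indicator vector.

Suppose that $p>1$. Put $q=p/(p-1)$, $\vartheta=2/(n-2)=5/(k-5)$ and $B(m)=2(2+m\vartheta^q)^{-1/q}$. In the yes case, take $\tilde v=\tilde\chi\,\vartheta^{q-1}/(1+\vartheta^{q-1})$. Since $2+(n-2)\vartheta^q=2(1+\vartheta^{q-1})$, we obtain

$$\|\tilde v-x_{e\tilde a_e}\|=\frac{(2+(n-2)\vartheta^q)^{1/p}}{1+\vartheta^{q-1}}=B(n-2)\qquad\forall e.$$

In the no case, fix $v$ and choose $(a_e)$ attaining $F(v)$. Let $\xi_{el}=1$ if $e$ uses $l$, and $\xi_{el}=-\nu_l/(k-\nu_l)$ otherwise. Then $\sum_e\xi_e=0$ and $\xi_e^\top x_{ea_e}=2$. Moreover, for large $n$,

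$$\|\xi_e\|_q^q\le2+\vartheta^q\sum_l(\nu_l/5)^q\le2+(n-3)\vartheta^q,$$

because a consistent vertex contributes 1 to the sum and an inconsistent one at most $(4/5)^{q-1}$. Hölder's inequality applied to $2=\frac1k\sum_e\xi_e^\top(x_{ea_e}-v)$ gives $F(v)\ge B(n-3)$. The gap $B(n-3)-B(n-2)$ is of order $n^{-q}$.

Suppose that $p=1$. Add $k-5$ groups whose six points all equal the all-ones vector. Among the chosen points, coordinate $l$ then has $\nu_l+k-5$ ones and $k-\nu_l$ zeros. Its contribution to the total distance from any $v$ is at least $k-5+\min\{\nu_l,5-\nu_l\}$. The total equals $d(k-5)$ for $\tilde v=\tilde\chi$ in the yes case, and it is always at least $d(k-5)+1$ in the no case.

For every finite $p$, the average distances thus differ by an inverse-polynomial gap. Apply Lemma 1 with an inverse-polynomial $\eta$ of at most one eighth of this gap. Part (a) with $\tilde v=0$ gives $r_0<6d$, so part (b) applies to all nearly closest distributions. The values of $r_0$ in the two cases are then separated by at least a quarter of the gap.

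*Step 2.* Let $Z=M+d$, which bounds the norms of the samples. The point mass at the origin lies in $\mathcal P(Z)$. Impose the safety condition $z_0\le T$ with $T\ge8Z$, and put

$$b=\max_{g\ge1}\frac{1-g^{-\alpha}}g=\alpha(\alpha+1)^{-1-1/\alpha}\ge\frac14.$$

We claim that

$$\big|\mu TV(r)/b-(r-r_0)\big|\le20Z^2/T\qquad\forall r\in[2Z,4Z].\tag{9}$$

For the upper bound, let the law of $\tilde R\tilde w$ belong to $\mathcal P(r)$, and let $\mathcal E=\{\tilde w_0>T\}$. Since $\mathbb E\|\tilde w\|\le2(r+Z)$, this event has probability at most $10Z/T$. The violation probability is at most $(b/T)\,\mathbb E[\|\tilde w\|\mathbb I_{\mathcal E}]$. Replace $\tilde w$ by 0 on $\mathcal E$ and keep the coupling. The result is α-unimodal, so the triangle inequality gives

$$r_0\le r-\mu\,\mathbb E[\|\tilde w\|\mathbb I_{\mathcal E}]+20Z^2/T.$$

This proves the upper bound on $V(r)$.

For the lower bound, let $g$ attain $b$, and take an α-unimodal distribution at distance $r_1\le Z$ from $\hat{\mathbb P}$. Mix it with the law of $\tilde R(gT,0)$, giving the latter the weight $(r-r_1)/(\mu gT+Z)\le1$. The mixture lies in $\mathcal P(r)$, and its violation probability is at least $b(r-r_1)/(\mu T+Z)$. Letting $r_1\to r_0$ gives $\mu TV(r)/b\ge r-r_0-8Z^2/T$, which completes the proof of (9).

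By (9), a $(1+\delta,1,\delta)$-estimate at $r=2Z$ determines $r_0$ to within $20Z^2/T+2Z\delta+4T\delta$. Choosing first $T$ and then $1/\delta$ polynomially large decides GAP 3-COLORING. ∎

The proof of Theorem 3 also needs two auxiliary results. The first shows that a nonempty ball cannot be too small relative to $\Lambda=\frac1N\sum_i\|\hat z_i\|$.

**Lemma 3** *If $\mathcal P(r)\ne\emptyset$, then $\Lambda\le8\alpha Nr$.*

*Proof.* Let the law of $\tilde R\tilde w$ belong to $\mathcal P(r)$, and put $\sigma=1/(4\alpha N)$. For any $a>0$, conditioning on $\tilde w$ shows that $\tilde R\|\tilde w\|$ lies in $[(1-\sigma)a,(1+\sigma)a]$ with probability at most

$$1-\Big(\frac{1-\sigma}{1+\sigma}\Big)^\alpha\le2\alpha\sigma=\frac1{2N}.$$

At least half of the mass of each sample $\hat z_i$ must therefore travel a distance of at least $\sigma\|\hat z_i\|$. Hence $r\ge\sigma\Lambda/2$. ∎

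The next result constructs the covers. Part (a) uses the triangle inequality as in the $k$-supplier problem [11]. Part (b) combines the enumeration of small samples [2] with the stability of regularized minimizers [6, 20].

**Lemma 4** *Let $H$ be a region and let $\zeta>0$ be rational. In time polynomial in the encoding lengths of $\mathcal Y$, $H$ and $\zeta$, one can compute (a) a $(3,\zeta)$-cover for any $p$, and (b) a $(1+\eta,\zeta)$-cover for $p<\infty$ and fixed $\eta\in(0,1)$.*

*Proof.* Fix $\tilde y$, and let $w$ minimize $f$ over $H$. Some $y_0\in\mathcal Y$ satisfies $\|y_0-w\|\le f(w)$. The candidate lists below do not depend on the law of $\tilde y$, and randomness is used only in their analysis.

For (a), include for each $y\in\mathcal Y$ a point of $H$ whose distance from $y$ is minimal up to $\zeta$. The candidate $w'$ obtained from $y_0$ satisfies $\|w'-w\|\le2f(w)+\zeta$. Since $f$ is 1-Lipschitz, $f(w')\le3f(w)+\zeta$.

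For (b), put $\beta=\eta/8$. The value $f(w)$ is at most the largest distance from $\mathcal Y$ to a fixed point of $H$. Hence a polynomially long list $\zeta,2\zeta,4\zeta,\dots$ contains a number $D$ with $f(w)\le D\le2f(w)+\zeta$.

We first construct polynomially many convex functions $\Psi\ge0$ satisfying

$$\Psi\Big(\frac{v+v'}2\Big)\le\frac{\Psi(v)+\Psi(v')}2-\sigma\|v-v'\|^q\qquad\forall v,v',\tag{10}$$

such that for one of them there is $u\in H$ with

$$f(u)\le f(w)+\beta D,\qquad\Psi(u)\le(CD)^q.\tag{11}$$

Here $q=\max\{2,p\}$, and $\sigma,C>0$ depend only on $p$ and $\beta$.

If $p>1$, take $\Psi(v)=\|v-y_0\|^q$, $u=w$ and $C=1$, and enumerate $y_0$. Inequality (10) is Clarkson's inequality with $\sigma=2^{-p}$ for $p\ge2$. It holds with $\sigma=(p-1)/4$ for $p\le2$ [3].

If $p=1$, let $k=\lceil6/\beta\rceil$ and draw independent copies $\tilde y_1,\dots,\tilde y_k$ of $\tilde y$. Let $\tilde w_B$ be the coordinatewise projection of $w$ onto the smallest box containing these points and $y_0$. Consider the nonnegative quantity

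$$\|w-\tilde w_B\|+\|\tilde w_B-\tilde y\|-\|w-\tilde y\|.$$

Coordinate $l$ contributes twice the length of the set of numbers that lie between $w_l$ and $\tilde w_{B,l}$ but not between $w_l$ and the $l$-th component of $\tilde y$. Any such number lies between $w_l$ and the $l$-th component of each of the $k$ copies. Let $Q_l(x)$ be the probability that $x$ lies between $w_l$ and the $l$-th component of $\tilde y$. The expectation of the displayed quantity is then at most

$$2\sum_l\int Q_l^k(1-Q_l)\,dx\le\frac2k\sum_l\int Q_l\,dx=\frac2kf(w).$$

Two applications of Markov's inequality give a realization with

$$f(w_B)+\|w-w_B\|\le f(w)+\beta D,\qquad\sum_{i=1}^k\|y_i-w\|\le3kD.$$

If $H$ is a halfspace with inward normal $s$, let $l^*$ maximize $|s_l|$. Obtain $u$ from $w_B$ by moving coordinate $l^*$ a distance $\|w-w_B\|\le\|w-y_0\|\le D$ in the direction of the sign of $s_{l^*}$. Then $s^\top u\ge s^\top w$. If $H=\mathbb R^P$, take $u=w_B$ and $l^*=1$. In both cases $u\in H$ and $f(u)\le f(w)+\beta D$.

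Let $b_l$ be the $l$-th side length of the box, plus $D/P$, plus a further $D$ if $l=l^*$. Then $|u_l-y_{0,l}|\le b_l$ and $\sum_lb_l\le(3k+3)D$. The function

$$\Psi(v)=\Big(\sum_lb_l\Big)\sum_l\frac{(v_l-y_{0,l})^2}{b_l}$$

satisfies (10) with $\sigma=1/4$ by the Cauchy–Schwarz inequality, and (11) with $C=3k+3$. We enumerate $D,y_0,\dots,y_k$.

We now turn the functions $\Psi$ into candidates. Put $\lambda=\beta D^{1-q}C^{-q}$ and $n=\lceil C^q/(2\sigma\beta^q)\rceil$. For every $D$, every $\Psi$ and every tuple $(y_1,\dots,y_n)\in\mathcal Y^n$, let $\hat v$ minimize

$$\Gamma(v)=\frac1n\sum_{i=1}^n\|v-y_i\|+\lambda\Psi(v)$$

over $H$. By (10), $\Gamma(v)-\Gamma(\hat v)\ge2\lambda\sigma\|v-\hat v\|^q$ on $H$. The ellipsoid method [9] therefore finds a rational point of $H$ within $\beta D$ of $\hat v$ in polynomial time. These points form $\mathcal C_H$.

Replacing $y_1$ by another point changes $\Gamma$ by a $(2/n)$-Lipschitz function. Adding the growth inequalities at the old and new minimizers gives

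$$4\lambda\sigma\|\hat v-\hat v'\|^q\le(2/n)\|\hat v-\hat v'\|,$$

and hence $\|\hat v-\hat v'\|\le\beta D$.

Fix $D$ and $\Psi$ as in (11), and let the tuple and the replacement point be fresh independent copies of $\tilde y$. Then $\hat v'$ has the law of $\hat v$ and is independent of $\tilde y_1$. By the symmetry of the tuple,

$$\mathbb Ef(\hat v)=\mathbb E\|\hat v'-\tilde y_1\|\le\mathbb E\Gamma(\hat v)+\beta D\le\mathbb E\Gamma(u)+\beta D\le f(u)+2\beta D.$$

Some candidate thus has value at most $f(w)+4\beta D\le(1+\eta)f(w)+\zeta$. ∎

*Proof of Theorem 3.* Put $\eta=\delta/14$ and $L=\lceil40\alpha N/\eta\rceil$. Evaluate $\Lambda$ from below to within $r$. If the result exceeds $8\alpha Nr$, return 0, which is exact by Lemma 3. Otherwise $\Lambda\le9\alpha Nr$, and so

$$4(x+\Lambda)/L\le\eta x\qquad\forall x\ge r.\tag{12}$$

Compute $(\kappa,\eta r)$-covers with $\kappa=3$ in part (i) and $\kappa=1+\eta$ in part (ii). Solve (4) with $r'=(\kappa+5\eta)r$, after rounding each distance up to a rational number by at most $\eta r$. Return $\hat V=0$ if (4) is infeasible. Otherwise return $\hat V=\min\{1,V_{\rm LP}+\eta\}$, where $V_{\rm LP}$ is its optimal value.

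*Rewards.* Let $\varphi(w)$ be the probability that $\tilde Rw$ is unsafe. If $w$ lies in the halfspace $H$ indexed by $(j,\ell)$, then $\tilde Rw$ is unsafe whenever $\tilde R>\rho_\ell$. Thus $\varphi(w)\ge g_H$ by (3). Conversely, if $\varphi(w)>0$, then $\varphi(w)=1-\tau^\alpha$ with $\tau=t_j/s_j^\top w\in(0,1)$ for some $j$. In that case $w$ lies in the halfspace indexed by $(j,\lceil L\tau^\alpha\rceil)$. Every $w$ therefore belongs to a region $H(w)$ with reward at least $\varphi(w)-(\alpha+1)/L\ge\varphi(w)-\eta$.

*Safety of the estimate.* Let the law of $\tilde R\tilde w$ belong to $\mathcal P(r)$, and set $\tilde m=\lceil L\tilde U\rceil$. Since $\mathbb E\|\tilde w\|\le2(r+\Lambda)$, the bounds (3) and (12) give

$$\mathbb E\|\rho_{\tilde m}\tilde w-\hat z_{\tilde\imath}\|\le(1+\eta)r.$$

For each $w$, the function

$$v\mapsto\mathbb E\big[\rho_{\tilde m}\,\|v-\hat z_{\tilde\imath}/\rho_{\tilde m}\|\ \big|\ \tilde w=w\big]$$

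is a multiple, by a factor at most 1, of a function $f$ as in the definition of a cover. Replace $w$ by its minimizer in $\mathcal C_{H(w)}$, breaking ties in a fixed order. The expected cost is then at most $\kappa(1+\eta)r+\eta r$, and at most $r'$ after rounding. The chosen region and candidate are functions of $\tilde w$, so they are independent of $\tilde m$. Their joint law with $(\tilde m,\tilde\imath)$ is therefore feasible in (4), with objective value at least $\mathbb E\varphi(\tilde w)-\eta$. Hence $V(r)\le\hat V$.

*Conservatism of the estimate.* An optimal solution of (4) defines a random candidate $\tilde w$, a uniform index $\tilde m$ independent of it, and a uniform index $\tilde\imath$. Draw $\tilde U$ uniformly from $((\tilde m-1)/L,\tilde m/L]$. Then $\tilde R\tilde w$ is α-unimodal and has violation probability at least $V_{\rm LP}$. Since $\mathbb E\rho_{\tilde m}\ge1/2$, we have $\mathbb E\|\tilde w\|\le2(r'+\Lambda)$. By (3) and (12), the distance to $\hat{\mathbb P}$ is at most $(1+\eta)r'\le(\kappa+13\eta)r$. Thus

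$$\hat V\le V\big((\kappa+13\eta)r\big)+\eta,$$

which also holds trivially if (4) is infeasible. This proves the first claims of (i) and (ii).

For the second claim of (i), apply (2) to the radii $r$ and $(3+\delta)r$ with $\lambda=(c-1)/(2+\delta)$. This gives

$$V(cr)\ge\lambda(\hat V-\delta)\ge\frac{c-1}2\,\hat V-2\delta.$$

For the second claim of (ii), apply (2) to the radii $r/2$ and $(1+\delta)r$ with $\lambda=1/(1+2\delta)$. This gives $\hat V\le(1+2\delta)V(r)+\delta\le V(r)+3\delta$. ∎
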